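# Transitions without nodes and the revenue of the oracle: lower bounds for Oracle Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Oracle Game one player pays a broker for a chance to learn her opponent's realized action. Young and Belmonte showed, under a uniqueness assumption, that the opponent's strategy changes with the response probability only at *nodes*, where a pure strategy becomes dominated or undominated. Each strategy gives at most two nodes. We determine how badly this picture can fail without the assumption. A zero-sum game with payoffs 0 and 1 has no transitions, but a single payoff of 2 allows exponentially many, with at most one node. The maximum number of transitions in a zero-sum $m\times n$ game is $\Theta(n^{\lceil m/2\rceil})$ for fixed $m\ge2$, $\Theta(m^{\lfloor n/2\rfloor})$ for fixed $n\ge2$, and $2^{\Theta(n)}$ for $m=n$. We then let the broker choose its price schedule. In the worst zero-sum $n\times n$ game it earns only a $2^{-\Theta(n)}$ share of the worth of perfect information; such examples need payoffs with exponentially many digits. Finally, in a game that is only strategically zero-sum, cheaper information can switch between helping and harming the buyer exponentially many times.

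## 1 Introduction

A player who can buy advance knowledge of her opponent's move changes his behavior even when she learns nothing. As the knowledge gets cheaper, he retreats toward moves that he can afford to have discovered. The course of this retreat determines what the knowledge is worth and what its seller can charge.

Solan and Yariv (2004) studied such purchases with noisy signals. In the Oracle Games of Young and Belmonte (2020), the report is always correct but arrives with a probability that depends on the payment. Their analysis is organized around nodes, of which there are at most $2n$ when the opponent has $n$ strategies. They assume that the game at each fixed response probability has a unique equilibrium, except possibly at nodes, and conclude that the opponent's strategy is constant between nodes (their Proposition 6). They also give a game in which information helps its buyer up to a threshold and harms her beyond it.

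Kovařík, Oesterheld and Conitzer (2023) consider simulation of an opponent at a fixed cost, which amounts to a linear oracle. Their Proposition 16 gives $n\times n$ games with $2^n$ cost breakpoints. That count runs over all equilibria of a general-sum game, each of which contributes a breakpoint. It does not address zero-sum games, or games with one equilibrium.

Here we show that a single branch of equilibria can be exponentially complicated. Theorem 1 gives a zero-sum game with exponentially many transitions and at most one node. Theorem 2 finds the order of the maximum number of transitions when either player has a fixed number of strategies. Theorem 3 shows that the retreat can leave the oracle with an exponentially small share of the worth of its information, whatever prices it sets. The examples for Theorems 2 and 3 can be chosen to have a unique equilibrium at all but finitely many response probabilities. So the assumption of Young and Belmonte cannot be weakened to this generic one.

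Our counting arguments build on parametric linear programming. Murty (1980) found programs with exponentially many breakpoints, and the deformed products of Amenta and Ziegler (1999) give the right order in fixed dimension; see also Gärtner et al. (2013). Adsul et al. (2021) used parametrized zero-sum games to study rank-one bimatrix games, which can have exponentially many equilibria. In an Oracle Game the parameter cannot be attached freely, because its effect is dictated by the column maxima of the payoff matrix. The work in Theorems 1 and 2 is to meet this restriction with three payoff values, or with no loss in the exponent.

Theorem 3 needs a different construction. Logarithmic valuations are the familiar worst case for a single price (Briest, Hoefer and Krysta, 2008; Caragiannis, Jiang and Kerentzis, 2020). We build a valuation of this kind, with $2^k$ nearly equally profitable price levels, from $O(k)$ inequalities. We know of no earlier construction with this property.

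Section 2 sets up the model. Section 3 computes the oracle's revenue and shows how to turn linear programs into Oracle Games. Section 4 proves the main bounds, and Section 5 treats harmful information.

## 2 Preliminary Considerations

Let $G$ be a zero-sum game with $m\times n$ matrix $M$ of payoffs to the row player A. Player A pays $x\ge0$ to an oracle, unobserved by the column player B. With probability $p=I(x)$ she learns his realized column $j$ and earns $r_j=\max_iM_{ij}$. Otherwise she plays her own mixed strategy. Before the payment is deducted, her expected payoffs are
$$(M_p)_{ij}=(1-p)M_{ij}+p\,r_j .$$
This is the Oracle Game $G|I$. Following the normalization of Young and Belmonte, oracle functions are continuous, nondecreasing and concave, with $I(0)=0$. Ties between A's best replies affect neither player's payoff, so we allow them.

### 2.1 Motivating Example

Take
$$M=\begin{pmatrix}0&4\\2&3\\6&0\end{pmatrix},\qquad M_p=\begin{pmatrix}6p&4\\2+4p&3+p\\6&4p\end{pmatrix}.$$
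Player B's optimal strategy falls into three cases.

| Response probability | B's strategy | Value of $M_p$ |
|---|---|---|
| $0\le p<1/3$ | $(3/7,\,4/7)$ | $18/7+16p/7$ |
| $1/3<p<2/3$ | $(1/3,\,2/3)$ | $8/3+2p$ |
| $2/3<p\le1$ | $(0,\,1)$ | $4$ |

The first column becomes dominated at $p=2/3$. At $p=1/3$ his strategy jumps although neither column changes status. The game $M_{1/3}$ has several equilibria, which is why the assumption of Young and Belmonte excludes this example.

### 2.2 General Definitions

For a mixed strategy $s_b$ of B, let $E(s_b)=\max_i(Ms_b)_i$. The *value of information* is $V(s_b)=r\cdot s_b-E(s_b)\ge0$. The value of $M_p$ is
$$\varphi(p)=\min_{s_b}\,[E(s_b)+pV(s_b)].$$
This *value curve* is concave, nondecreasing and piecewise linear. If $s_b$ is optimal at $p$, then
$$\varphi(p')\le\varphi(p)+(p'-p)V(s_b)\qquad\text{for all }p'\in[0,1].\tag{1}$$

**Definition 1.** A *transition* is a point of $(0,1)$ where the slope of $\varphi$ changes. The transitions divide $(0,1)$ into open intervals called *phases*. We write $T(m,n)$ for the largest number of transitions of a zero-sum $m\times n$ game.

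By (1), B has the same optimal strategies throughout a phase, and all of them have $V=\varphi'$. Different phases therefore share no optimal strategy. At a transition the strategies of both adjacent phases are optimal. Duplicating a row or column preserves $\varphi$, so $T$ is nondecreasing in both arguments.

**Definition 2.** A *node* is a point of $(0,1)$ where some column of $M_p$ changes between dominated and undominated.

Our results hold for weak or strict dominance, by pure or mixed strategies. The assumption of Young and Belmonte forces every transition to be a node.

**Definition 3.** The *worth of perfect information* is $W(G)=\varphi(1)-\varphi(0)$. The *revenue* $\mathrm{Rev}(G)$ is the supremum of the payment $x$ over all oracle functions $I$ and all equilibria of $G|I$.

If B could observe the purchase, A would pay any fee below $W(G)$ for a certain response. Thus $W(G)$ is the natural benchmark for the revenue.

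## 3 Fundamental Properties of Value Curves

We start from a derivative-free form of Theorem 1 of Young and Belmonte.

**Proposition 1.** *The profile $\{s_a,s_b,x\}$ is an equilibrium of $G|I$ if and only if $s_a,s_b$ are optimal in $M_{I(x)}$ and $x$ maximizes $I(x')V(s_b)-x'$ over $x'\ge0$.*

**Proof:** Against $s_b$, the most that A can earn with payment $x'$ is $E(s_b)+I(x')V(s_b)-x'$. She is best responding exactly when $x$ maximizes this and $s_a$ is a best reply in $M_{I(x)}$. Player B is best responding exactly when $s_b$ is a best reply in $M_{I(x)}$. ∎

Young and Belmonte illustrate cheaper information with the family $I_\kappa(x)=\min(1,\sqrt{\kappa x})$. For this family the condition on $x$ gives $I_\kappa(x)=\min(1,\kappa V(s_b)/2)$. Let $p$ lie in a phase of positive slope. By (1), an optimal $s_b$ has $V\ge\varphi'(p)$ to the left of $p$ and $V\le\varphi'(p)$ to the right. Hence
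$$\text{for }\kappa=2p/\varphi'(p),\text{ equilibria exist and all have }I_\kappa(x)=p,\ \ x=p\varphi'(p)/2.\tag{2}$$
As $\kappa$ increases, the equilibrium therefore visits every phase of positive slope in order.

For a concave nondecreasing piecewise linear function $g$ on $[0,1]$ or $[0,\infty)$, put
$$\rho(g)=\sup_{t>0}\,t\,g'(t-).$$

**Proposition 2.** *$\mathrm{Rev}(G)=\rho(\varphi)$. If $G$ has $\nu$ transitions, then $W(G)\le(\nu+1)\,\mathrm{Rev}(G)$.*

**Proof:** Consider an equilibrium with $p=I(x)$. Comparing $x$ with the payment 0 gives $x\le pV(s_b)$. If $p>0$, then $V(s_b)\le\varphi'(p-)$ by (1). Thus $x\le\rho(\varphi)$.

Conversely, let $p$ be the right endpoint of a phase of slope $V>0$, and let $s_b$ be optimal in that phase. Take $I(x)=\min(1,x/V)$ and any $s_a$ optimal at $p$. By Proposition 1, $\{s_a,s_b,pV\}$ is an equilibrium. Finally, $\varphi$ gains at most $pV$ over this phase, which gives the second claim. ∎

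In the example, $\mathrm{Rev}=4/3$ and $W=10/7$.

**Lemma 1.** *Let $g,\tilde g$ be concave, nondecreasing and piecewise linear, with $|g-\tilde g|\le\eta$ everywhere. For every $\theta\in(0,1)$,*
$$\rho(\tilde g)\le\frac{\rho(g)\ln(1/\theta)+2\eta}{1-\theta}.$$

**Proof:** We have $(1-\theta)t\,\tilde g'(t-)\le\tilde g(t)-\tilde g(\theta t)\le2\eta+\int_{\theta t}^t\rho(g)\,du/u$. ∎

The right side approaches $\rho(g)$ if we first take $\theta$ near 1 and then take $\eta$ small.

**Proposition 3.** *Given $G$ and $\varepsilon>0$, there is a nonempty open set of zero-sum games of the same size such that:*

1. *each has at least as many transitions as $G$, worth at least $W(G)-\varepsilon$, and revenue at most $\mathrm{Rev}(G)+\varepsilon$;*
2. *A has a unique best reply to each column;*
3. *$M_p$ has a unique equilibrium at $p=0$ and at all but finitely many $p$.*

**Proof:** Changing the entries by at most $\eta$ changes $\varphi$ by at most $\eta$. Choose disjoint intervals around the transitions. A function close enough to $\varphi$ is affine on none of them. With Lemma 1, this gives statement 1 throughout a neighborhood of $M$.

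Now append a row of ones to each $k\times(k+1)$ submatrix of $M_p$ and of its transpose. If all the resulting determinants are nonzero, no strategy with support of size $k$ has more than $k$ pure best replies. Such a game has finitely many equilibria (von Stengel, 2002). The equilibria of a zero-sum game form a convex set, so there is exactly one.

The determinants are polynomials in $p$. For an open dense set of matrices $M$, they are all nonzero at $p=0$ and the entries of $M$ are distinct. This gives statements 2 and 3. ∎

We next construct games with prescribed value curves. Write $\mathbf1$ for a vector of ones.

**Lemma 2.** *Let $D$ be a nonnegative $m\times n$ matrix with a zero in every column. Let $b\in\mathbb R^m$ and $\lambda\in\mathbb R^n$ be strictly positive, and let $c\in\mathbb R^n$. Define*
$$\psi(v)=\sup\{b\cdot\xi:\ \xi\ge0,\ D^{\mathsf T}\xi\le c-v\lambda\}.$$
*Then the game $M_{ij}=(c_j-D_{ij}/b_i)/\lambda_j$ has $\varphi(p)=\max\{v:\psi(v)\ge1-p\}$.*

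**Proof:** The zeros give $r_j=c_j/\lambda_j$. Put $\xi_i=(1-p)s_a(i)/b_i$. In $M_p$, the strategy $s_a$ earns $(c_j-(D^{\mathsf T}\xi)_j)/\lambda_j$ against column $j$. So $\varphi(p)\ge v$ exactly when some feasible $\xi$ has $b\cdot\xi=1-p$. Since $D\ge0$, a feasible $\xi$ stays feasible when scaled down, and this condition is equivalent to $\psi(v)\ge1-p$. ∎

In particular, if $\psi$ is strictly decreasing on an interval and has values in $[0,1]$ there, each kink inside that interval gives a transition.

**Lemma 3.** *Let $d\ge2$, and let $H_1,\dots,H_d$ be functions of $(v,z)\in\mathbb R\times\mathbb R^a$. Suppose each is a maximum of affine pieces with positive coefficient of $v$, with $N$ pieces in total. Suppose*
$$h(v)=\min_{z\ge0}\sum_iH_i(v,z)$$
*is finite on $[0,L]$, with $h(0)=0$. For all large $Z$ there is a zero-sum $(a+d)\times(N+1)$ game with*
$$\varphi(p)=\max\{v\in[0,L]:h(v)\le Zp\}.$$

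**Proof:** Choose $\beta>0$ larger in absolute value than every coefficient of $z$ in every piece. Use nonnegative variables $u_1,\dots,u_d$ and $z$. For each piece $\lambda_jv+e_j\cdot z+\gamma_j$ of $H_i$, impose
$$u_i+(\beta\mathbf1+e_j)\cdot z\le Z/d-\gamma_j-\lambda_jv.$$
Impose also $0\le L-v$, and maximize $(\sum_iu_i+d\beta\,\mathbf1\cdot z)/Z$. Every constraint omits some $u_i$, so Lemma 2 applies.

The constraints say $u_i\le Z/d-\beta\mathbf1\cdot z-H_i(v,z)$. Hence $\psi(v)\le1-h(v)/Z$ on $[0,L]$, with equality if these upper bounds are nonnegative at a minimizing $z$. Minimizers can be chosen in a bounded set, by interpolating those at the kinks and endpoints of the piecewise linear function $h$. Equality therefore holds for large $Z$. For $v>L$ the program is infeasible, and the formula follows. ∎

**Definition 4.** A function $g$ on $[0,\infty)$ has a *chain of length $\sigma$* if
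$$g(t)=\max\{\ell_0(t,z):\ z\in\mathbb R^\sigma,\ z_i\le\alpha_i,\ z_i\le\beta_i\ \ (1\le i\le\sigma)\},$$
where $\ell_0$ is affine and $\alpha_i,\beta_i$ are affine functions of $t,z_1,\dots,z_{i-1}$.

**Proposition 4.** *Suppose $g$ has a chain of length $\sigma$, $g(0)=0$, and $g(t)=L>0$ for all large $t$. For all large $Z$ there is a zero-sum $(\sigma+3)\times(\sigma+4)$ game with $\varphi(p)=g(Zp)$.*

**Proof:** The triangular substitution $\xi_i=\alpha_i-z_i$ gives
$$g(t)=\max\{\ell_0:\ \xi\ge0,\ \ell_1,\dots,\ell_\sigma\ge0\},$$
with each $\ell_i$ affine in $(t,\xi)$. The function $g$ is concave and piecewise linear, so it increases strictly until it reaches $L$. Let $h$ on $[0,L]$ be the inverse of this increasing part, and let $2\varepsilon>0$ be the least slope of $h$.

For $v\in[0,L]$, minimize $t+2\varepsilon(v-\ell_0)$ over $t\ge0$ and $\xi\ge0$, subject to $\ell_0\ge v$ and $\ell_1,\dots,\ell_\sigma\ge0$. A feasible point has $v\le\ell_0\le g(t)$, so
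$$t\ge h(\ell_0)\ge h(v)+2\varepsilon(\ell_0-v).$$
Equality is attainable at $t=h(v)$. The minimum is thus $h(v)$.

The dual feasible region does not depend on $v$, so optimal multipliers can be chosen from a finite set. Let $K$ exceed the sum of the multipliers in each case. Then
$$h(v)=\min_{t\ge0,\ \xi\ge0}\big[t+2\varepsilon(v-\ell_0)+K\max(0,\,v-\ell_0,\,-\ell_1,\dots,-\ell_\sigma)\big].$$
Indeed, the bracket is at least the Lagrangian, and it equals $h(v)$ at an optimal point.

Write the bracket as $H_1+H_2$ with $H_2=\varepsilon v$. Lemma 3 applies with $d=2$, $a=\sigma+1$ and $N=\sigma+3$. ∎

## 4 Main Results

Our transition counts come from polygonal approximations of a parabola. For real $t$, define
$$P_N(t)=\max_{0\le i<N}\left[\frac{(2i+1)t}{N}-\frac{i(i+1)}{N^2}\right],\qquad F_k(t)=2t-P_{2^k}(t).$$
The function $P_N$ interpolates $t^2$ at $0,1/N,\dots,1$. Its slopes lie in $(0,2)$, so $F_k$ is increasing. On $[0,1]$,
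$$P_N(t)=t^2+N^{-2}\chi(Nt),\tag{3}$$
where $\chi$ is the even, 1-periodic function equal to $u(1-u)$ on $[0,1]$.

The first part of the next lemma is the classical tent-map expansion of the parabola, used for example by Yarotsky (2017). The second is an explicit deformed product in the style of Amenta and Ziegler.

**Lemma 4.** *(a) Let $\tau(t)=\min(2t,2-2t)$. Then $F_0(t)=t$, and $F_k(t)=t+\frac14F_{k-1}(\tau(t))$ for $k\ge1$ and all real $t$.*

*(b) For integers $q,d\ge1$, let*
$$Q(t,z)=\max_{0\le j\le q}\,[2jqt-j^2+(j\bmod2)(1-2z)],$$
$$S(z_0,\dots,z_{d-1})=\sum_{i=1}^{d-1}q^{-2i}Q(z_{i-1},z_i)+q^{-2(d-1)}P_q(z_{d-1}).$$
*Then $S\ge P_{q^d}(z_0)$ everywhere. For each $z_0\in[0,1]$, equality holds for some $z_1,\dots,z_{d-1}\in[0,1]$.*

**Proof:** (a) On $[0,1]$, use (3), together with $\tau(2-\tau)=4t(1-t)$ and $\chi(2^{k-1}\tau)=\chi(2^kt)$. Both sides are affine on $(-\infty,2^{-k}]$ and on $[1-2^{-k},\infty)$, so the identity extends to all $t$.

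(b) Let $t\in[0,1]$, and let $\zeta$ be the distance from $qt$ to the nearest even integer. The nearest odd integer is at distance $1-\zeta$. Since $2jqt-j^2=q^2t^2-(qt-j)^2$,
$$Q(t,z)=q^2t^2-\zeta^2+2\max(0,\zeta-z).$$
The slopes of $P_N$ lie in $(0,2)$, so $Q(t,z)+P_N(z)$ is minimized at $z=\zeta$. By (3), the minimum is
$$q^2t^2+N^{-2}\chi(Nqt)=q^2P_{qN}(t).$$
The infimum over $z$ is convex in $t\in\mathbb R$, so it lies above the extensions of its linear pieces. Thus $Q(t,z)+P_N(z)\ge q^2P_{qN}(t)$ for all real $t,z$. Apply this $d-1$ times. ∎

### 4.1 Many Transitions and One Node

**Theorem 1.** *A zero-sum game with all entries in $\{0,1\}$ has no transitions. For every $k\ge2$ there is a zero-sum $(20k+21)\times(20k+17)$ game, with one entry equal to 2 and all others in $\{0,1\}$, that has at least $2^{k-1}-1$ transitions and at most one node.*

**Proof:** If a 0–1 matrix has a zero column, then $\varphi=0$. Otherwise $r=\mathbf1$ and $\varphi(p)=(1-p)\varphi(0)+p$. This proves the first claim.

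*Step 1: a recursion with small coefficients.* For $a,b\ge0$ and $N=2^l$, put
$$f_l(a,b)=\min_{0\le i<N}\frac{(N-i)(N-i-1)\,a+i(i+1)\,b}{N^2}.$$
This function is homogeneous, and it is nondecreasing and 1-Lipschitz in each variable. Also $f_0=0$ and $a+f_l(a,1-a)=F_l(a)$. For nonnegative arguments and $l\ge1$,
$$2a'\le\min(a,b),\quad4(a'+b')\le a+b\quad\Longrightarrow\quad a'+f_{l-1}(a',b')\le f_l(a,b),\tag{4}$$
with equality when both hypotheses are equalities. To see this, scale so that $a+b=1$ and raise $b'$ to $\frac14-a'$. The left side becomes $\frac14F_{l-1}(4a')$, where $4a'\le\tau(a)$. Now apply Lemma 4(a).

*Step 2: a packing program.* Take nonnegative variables $t$ and $a_i,b_i,\bar a_i,\bar b_i$ for $0\le i\le k$. Maximize
$$t+\sum_{i=0}^k(8a_i+4b_i+4\bar a_i+4\bar b_i)$$
subject to the $5k+4$ constraints
$$\begin{aligned}
&t+2a_0\le2,\qquad2a_0+2b_0\le2,\\
&2a_i+2\bar a_i\le2,\qquad2b_i+2\bar b_i\le2&&(0\le i\le k),\\
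&4a_i+2\bar a_{i-1}\le2,\qquad4a_i+2\bar b_{i-1}\le2&&(1\le i\le k),\\
&4a_i+4b_i+\bar a_{i-1}+\bar b_{i-1}\le2&&(1\le i\le k).
\end{aligned}$$
We claim that, with $t\in[0,2]$ held fixed, the maximum is
$$\omega(t)=t+8(k+1)+4F_k(1-t/2).$$

Let $\delta_i=(1-a_i-\bar a_i)+(1-b_i-\bar b_i)$, a sum of two nonnegative terms. The objective equals $t+8(k+1)+4\sum_i(a_i-\delta_i)$. For $i\ge1$, (4) and the Lipschitz property give
$$a_i+f_{k-i}(a_i,b_i)\le f_{k-i+1}(1-\bar a_{i-1},1-\bar b_{i-1})\le f_{k-i+1}(a_{i-1},b_{i-1})+\delta_{i-1}.$$
Summing over $i$ yields
$$\sum_{i=0}^k(a_i-\delta_i)\le a_0+f_k(a_0,b_0)\le F_k(a_0)\le F_k(1-t/2).$$
Equality holds for
$$a_i=4^{-i}\tau^i(1-t/2),\qquad b_i=4^{-i}-a_i,\qquad\bar a_i=1-a_i,\qquad\bar b_i=1-b_i,\tag{5}$$
where $\tau^i$ is the $i$th iterate of $\tau$. This proves the claim.

The slopes of $F_k$ exceed 1 on $[0,\frac12]$. So $\omega$ is strictly decreasing on $[1,2]$. It exceeds 6 there and has $2^{k-1}-1$ kinks in $(1,2)$.

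*Step 3: zeros and ones.* We build a 0–1 matrix $D$. A variable with objective coefficient $w$ receives $w$ rows, its *copies*, numbered modulo $w$. Call the single row of $t$ row $*$. Each constraint receives four columns, numbered $h=0,1,2,3$. If a variable has coefficient $\gamma$ in the constraint, column $h$ has ones in its copies $h\gamma,\dots,h\gamma+\gamma-1$.

In every case $\gamma\le w$ and $w$ divides $4\gamma$. Each column thus contains $\gamma$ distinct copies, and the four columns together cover all copies equally often. If $\xi\ge0$ and $D^{\mathsf T}\xi\le2\cdot\mathbf1$, averaging the four columns shows that the means of the copies are feasible in Step 2, with objective $\mathbf1\cdot\xi$. Conversely, a feasible point of Step 2 can be assigned to all copies. Therefore
$$\max\{\mathbf1\cdot\xi:\ \xi\ge0,\ D^{\mathsf T}\xi\le2\cdot\mathbf1,\ \xi_*=t\}=\omega(t).$$

*Step 4: the game.* Let $M_{ij}=1-D_{ij}$, and call these columns *safe*. Each contains both a 0 and a 1. Add a *risky* column, with 2 in row $*$ and 0 elsewhere. The matrix has the stated size.

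For $v<1$, put $\xi=2(1-p)s_a/(1-v)$. In $M_p$, the strategy $s_a$ earns $1-\frac{1-v}2(D^{\mathsf T}\xi)_j$ against safe column $j$, and $2p+(1-v)\xi_*$ against the risky column. Hence $\varphi(p)\ge v$ exactly when some $\xi\ge0$ satisfies
$$D^{\mathsf T}\xi\le2\cdot\mathbf1,\quad\xi_*\ge t,\quad\mathbf1\cdot\xi=u,\qquad\text{where }\ t=\frac{v-2p}{1-v},\quad u=\frac{2(1-p)}{1-v}.\tag{6}$$
This change of coordinates is projective, with inverse
$$1-v=\frac1{u-t-1},\qquad1-p=\frac u{2(u-t-1)}.$$
The inverse maps the region $1<t<2$, $u>6$ onto an open subset of the region $0<p<1$, $v<1$.

In this region, (6) is solvable exactly when $u\le\omega(t)$. Necessity holds because $\omega$ decreases on $[1,2]$. For sufficiency, take a maximizer with $\xi_*=t$ and scale down its other coordinates. The graph of $\omega$ over $(1,2)$ is therefore carried onto part of the graph of $\varphi$. Projective maps preserve lines, so each kink of $\omega$ gives a transition.

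*Step 5: nodes.* For $0<p<1$, subtract $p$ from every entry of $M_p$ and divide by $1-p$. The result is $M$ with $p/(1-p)$ added to the risky column. That column is now strictly positive, while each safe column is nonnegative and has a zero. So no mixture using the risky column dominates a safe column, and the status of the safe columns does not depend on $p$. The risky column only gets worse for B as $p$ grows, so its status changes at most once. ∎

### 4.2 The Maximum Number of Transitions

**Theorem 2.**

1. *For fixed $m\ge2$, $T(m,n)=\Theta(n^{\lceil m/2\rceil})$.*
2. *For fixed $n\ge2$, $T(m,n)=\Theta(m^{\lfloor n/2\rfloor})$.*
3. *For $n\ge5$, $T(n,n)\ge2^{n-5}$, and $T(n,n)=O(2.6^n)$.*

**Proof:** *Upper bounds.* By the Upper Bound Theorem (McMullen, 1970), a $d$-dimensional polytope with at most $N$ facets has at most
$$U(d,N)=\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$
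vertices. For fixed $d$ this is $O(N^{\lfloor d/2\rfloor})$.

Choose $K>\max|M_{ij}|$. The value $\varphi(p)$ is the minimum of $(1-p)u+p\,r\cdot s_b$ over pairs $(s_b,u)$ with $(Ms_b)_i\le u\le K$ for all $i$. These pairs form an $n$-dimensional polytope with at most $m+n+1$ facets. Different phases need different minimizing vertices, so $T(m,n)\le U(n,m+n+1)$. This gives the upper bounds in statements 2 and 3, since $U(n,2n+1)=O((27/4)^{n/2})$.

For statement 1, use the polytope
$$\{(\xi,p,v):\ \xi\ge0,\ p\ge0,\ \mathbf1\cdot\xi+p=1,\ -K\le v\le(M^{\mathsf T}\xi)_j+p\,r_j\text{ for all }j\}.\tag{7}$$
It has dimension $m+1$ and at most $m+n+2$ facets. Its projection to the $(p,v)$-plane has the graph of $\varphi$ as upper boundary. Every kink is the image of a vertex, so $T(m,n)\le U(m+1,m+n+2)$.

*Lower bound for fixed $m$.* Let $m\ge3$ and $d=\lceil m/2\rceil$. The function $S$ of Lemma 4 has $d$ summands, with $d(q+1)-1$ affine pieces in total. Set $z_0=v$ and add $v$ to each summand, so that every piece has a positive coefficient of $v$. Lemma 3 applies with $a=d-1$, $L=1$ and $h(v)=P_{q^d}(v)+dv$. It gives
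$$T(2d-1,\ d(q+1))\ge q^d.$$
For $m=2$, use $H_1=P_q(v)$ and $H_2=v$ to get $T(2,q+2)\ge q$.

*Lower bound for fixed $n$.* Let $d=\lfloor n/2\rfloor$ and $N=q^d$. We use the dual form of the program in Lemma 2,
$$\psi(v)=\min\{(c-v\lambda)\cdot y:\ y\ge0,\ Dy\ge b\},$$
with $y=(u_1,\dots,u_d,z_0,\dots,z_{d-1})$. Choose $\beta>0$ larger in absolute value than all coefficients in the pieces of $S$. For each piece $e_j\cdot z+\gamma_j$ of the $i$th summand, impose
$$u_i+(\beta\mathbf1-e_j)\cdot z\ge Z+\gamma_j.$$
Add the rows $u_1\ge1$ and $z_0\ge1/(2N)$, which put a zero in every column of $D$. For large $Z$ we have $b>0$.

Let $c\cdot y=\sum_iu_i+d\beta\,\mathbf1\cdot z$. The constraints imply $c\cdot y\ge dZ+S(z)$. For large $Z$, equality is attainable for every $z\in[0,1]^d$ with $z_0\ge1/(2N)$. By Lemma 4(b), for $0\le\mu\le2-1/N$,
$$\Psi(\mu):=\min_y\,(c\cdot y-\mu z_0)=dZ+\min_{z_0\ge1/(2N)}\,[P_N(z_0)-\mu z_0],$$
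since the last minimum is attained in $[0,1]$. This function is positive for large $Z$ and strictly decreasing. It has kinks at $\mu=(2i+1)/N$ for $0\le i\le N-2$.

Define $\lambda$ by $\lambda\cdot y=c\cdot y+z_0$. Then $\psi(v)=(1-v)\Psi(v/(1-v))$ on the corresponding interval of $v$. So $\psi$ is positive and strictly decreasing there, with $N-1$ kinks. Scale $b$ so that $\psi\le1$ on this interval. Lemma 2 gives
$$T(d(q+1)+1,\ 2d)\ge q^d-1.$$

*Lower bound for square games.* Every $F_l$ is increasing, so Lemma 4(a) and induction give
$$F_k(\min(t,1))=\max\Big\{\sum_{i=0}^k4^{-i}z_i:\ z_0\le t,\ z_0\le1,\ z_i\le2z_{i-1},\ z_i\le2-2z_{i-1}\ \ (1\le i\le k)\Big\}.$$
This is a chain of length $k+1$ for a function with $2^k$ kinks. Proposition 4 gives $T(k+4,k+5)\ge2^k$. ∎

Three rows, or four columns, thus already allow quadratically many transitions. By Proposition 3, these lower bounds hold on open sets of games with a unique equilibrium at all but finitely many $p$.

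### 4.3 The Revenue of the Oracle

Many transitions do not by themselves hurt the oracle. On a parabolic value curve, one price collects a constant share of $W$. To keep the revenue low, the curve must make comparable gains on exponentially many separate scales of $p$. We obtain this by making one short description of a curve serve at two distant scales.

**Definition 5.** A *circuit* has inputs $w,t\ge0$ and a sequence of gates. Each gate is the minimum of two nonnegative linear combinations of the inputs and earlier gates. The output $f(w,t)$ is another such combination. Its *curve* is $g(t)=f(1,t)$. The circuit has *height* $L>0$ if $g(0)=0$ and $g(t)=L$ for $t\ge1$.

The output is concave, homogeneous, piecewise linear and nondecreasing in both inputs. Replace each gate by a variable bounded above by its two arguments. Since the coefficients are nonnegative, the true gate values maximize the output. So the curve of a circuit with $\sigma$ gates has a chain of length $\sigma$.

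**Lemma 5.** *Given a circuit of height $L$ with curve $g$, and $\varepsilon>0$, there is a circuit with three more gates and height $2L$ whose curve has $\rho\le\rho(g)+\varepsilon$.*

**Proof:** Let $f$ be the given output, and let $\Lambda=g'(0+)$, so that $g$ is $\Lambda$-Lipschitz. For $0<\delta<\frac12$, define
$$X=\min(\delta t,\ \delta w+\delta^3t),\qquad Y=\min(w,\ \delta w+\delta^2t),$$
$$\Phi=f(Y,X),\qquad\tilde f=\min(\Phi/\delta,\ Lw+\Phi).$$
This uses the old circuit once and adds three gates. Set $w=1$ and $\tilde g(t)=\tilde f(1,t)$. We claim that
$$|\tilde g(t)-g(t)-g(\delta^3t)|\le\delta(L+\Lambda)\qquad\text{for all }t\ge0.\tag{8}$$

*Case 1: $t\le1$.* Here $X=\delta t$ and $Y=\delta(1+\delta t)$, so $\Phi/\delta=f(1+\delta t,t)$. By monotonicity and homogeneity, this lies between $g(t)$ and $(1+\delta)g(t)$. Also $L+\Phi\ge g(t)$. Hence
$$g(t)\le\tilde g(t)\le g(t)+\delta L.$$
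Since $0\le g(\delta^3t)\le\delta\Lambda$, (8) follows.

*Case 2: $t\ge1$.* Now $g(t)=L$ and $X,Y\ge\delta$, so $\Phi\ge f(\delta,\delta)=\delta L$. It follows that
$$\Phi/\delta=L+(\Phi-\delta L)/\delta\ge L+\Phi-\delta L.$$
Thus $\tilde g(t)$ is within $\delta L$ of $L+\Phi$, and it remains to show $|\Phi-g(\delta^3t)|\le\delta\Lambda$.

For the upper bound, $\Phi\le f(1,\delta+\delta^3t)\le g(\delta^3t)+\delta\Lambda$. For the lower bound, if $t\ge\delta^{-2}$, then $Y=1$ and $X\ge\delta^3t$, so $\Phi\ge g(\delta^3t)$. If $t\le\delta^{-2}$, then $g(\delta^3t)\le\delta\Lambda$ and $\Phi\ge0$. This proves (8).

Consider the function $g(t)+g(\delta^3t)$. For $t\le1$, its second term has slope at most $\delta^3\Lambda$. For $t>1$, its first term is constant. So its value of $\rho$ is at most $\rho(g)+\delta^3\Lambda$. By (8) and Lemma 1, $\rho(\tilde g)\le\rho(g)+\varepsilon$ when $\delta$ is small enough.

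Finally, $\tilde g(0)=0$. For $t\ge\delta^{-3}$ we have $\Phi=L$, and so $\tilde g(t)=2L$. Multiplying the input $t$ by $\delta^{-3}$ leaves $\rho$ unchanged and gives a circuit of height $2L$. ∎

**Theorem 3.** *For every $k\ge0$ and $\varepsilon>0$ there is a zero-sum $(3k+4)\times(3k+5)$ game with $W=2^k$ in which no oracle function earns more than $1+\varepsilon$ in any equilibrium. Consequently, for $n\ge5$,*
$$\Omega(2.6^{-n})\le\inf_G\frac{\mathrm{Rev}(G)}{W(G)}\le2^{-\lfloor(n-5)/3\rfloor},$$
*where $G$ ranges over zero-sum $n\times n$ games with $W(G)>0$.*

**Proof:** The circuit $\min(w,t)$ has one gate, height 1 and $\rho=1$. Apply Lemma 5 a total of $k$ times, with errors summing to at most $\varepsilon$. We obtain a circuit with $3k+1$ gates and height $2^k$, whose curve $g$ has $\rho(g)\le1+\varepsilon$.

Proposition 4 gives a game of the stated size with $\varphi(p)=g(Zp)$ and $Z>1$. Its worth is $2^k$, and its revenue is $\rho(g)$ by Proposition 2. Duplicating rows and columns and letting $\varepsilon\to0$ gives the upper bound on the infimum. The lower bound follows from Proposition 2 and Theorem 2. ∎

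**Remarks:**

1) By Proposition 3, the exponential gap persists on open sets of games with a unique equilibrium at all but finitely many $p$.

2) Payoffs with exponentially many digits are unavoidable here. Let $p_1$ be the right endpoint of the first phase. Integrating $\varphi'(p)\le\mathrm{Rev}/p$ from $p_1$ to 1 gives $W\le(1+\ln(1/p_1))\,\mathrm{Rev}$. Suppose $M$ is $n\times n$ with integer entries of absolute value at most $K$, where $K\ge2$. Since $p_1$ is a nonzero coordinate of a vertex of (7), Cramer's rule gives $1/p_1\le(n+2)!\,K^{n+2}$. Hence $W/\mathrm{Rev}=O(n\log(nK))$.

## 5 Harmful Information

An oracle never harms its buyer in a zero-sum game, since she can decline it and secure $\varphi(0)$. We now add to A's payoff a term that depends only on B's column. This changes neither player's best replies, so the equilibria and the value of information stay as they were. We call the resulting game *strategically zero-sum*. Even in this class there need be no single threshold between helpful and harmful information.

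**Theorem 4.** *For every $k\ge2$ there are a strategically zero-sum $(20k+21)\times(20k+17)$ game and numbers $\kappa_0<\kappa_1<\dots<\kappa_{2^{k-2}}$ with the following properties. Without an oracle, A earns $2/3$ in every equilibrium. With the oracles $I_{\kappa_0},I_{\kappa_1},\dots$, she alternately earns more than $2/3$ in every equilibrium and less than $2/3$ in every equilibrium.*

**Proof:** Start from the game of Theorem 1. Let $J$ be the four columns of the constraint $4a_k+2\bar a_{k-1}\le2$, and let $J'$ be those of $4a_k+2\bar b_{k-1}\le2$. Subtract a constant $C$ from A's payoffs in $J$, and leave B's payoffs unchanged. Her equilibrium payoff becomes
$$\varphi(p)-x-C\,s_b(J),$$
where $\varphi$ is the original value curve. In the rest of the proof, optimality refers to the original game.

First take $p=0$. The risky column pays A $2s_a(*)$, and a column of the first constraint pays at most $1-s_a(*)$. Hence $\varphi(0)\le2/3$. She secures $2/3$ by putting $1/3$ on row $*$ and $1/12$ on each copy of $\bar a_k$ and $\bar b_k$. This strategy earns 1 against $J$, so every optimal $s_b$ has $s_b(J)=0$. This proves the first assertion.

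Next let $t\in(1,2)$ not be a kink of $\omega$, and let $(p,v)$ correspond to $(t,\omega(t))$ under (6). Then $p$ lies in a phase, whose slope is positive because $\varphi(p)=v<1=\varphi(1)$. The solution (5), assigned to all copies, gives a vector $\xi$ representing an optimal strategy for A. In it $a_{k-1}\ne b_{k-1}$. Choose $\kappa$ as in (2).

*Case 1: $a_{k-1}>b_{k-1}$.* The constraints of $J$ are slack at $\xi$, so every optimal $s_b$ has $s_b(J)=0$. By (2), A earns $\varphi(p)-p\varphi'(p)/2$. By concavity, this exceeds $\varphi(0)=2/3$.

*Case 2: $a_{k-1}<b_{k-1}$.* Now the constraints of $J'$ are slack, so every optimal $s_b$ has $s_b(J')=0$. Suppose one of them also has $s_b(J)=0$.

For small $\eta>0$, raise all copies of $a_k$ and $\bar b_k$ by $\eta$, and lower all copies of $b_k$ and $\bar a_k$ by $\eta$. This is possible because $b_k$ and $\bar a_k$ are positive. It leaves $(D^{\mathsf T}\xi)_j$ unchanged outside $J\cup J'$ and raises $\mathbf1\cdot\xi$ by $4\eta$. Restore the sum by scaling down all coordinates except $\xi_*$.

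Since $\xi_*=t<2$, every safe column outside $J\cup J'$ now has $(D^{\mathsf T}\xi)_j<2$, and so pays A more than $v$. The risky column still pays $v$. An optimal $s_b$ cannot use the risky column alone, since A would then earn 2. She therefore earns more than $v$ against $s_b$, a contradiction.

Thus $s_b(J)$ has a positive minimum on the compact set of optimal strategies. For large $C$, A earns less than $2/3$ in every equilibrium.

By (5), $a_{k-1}-b_{k-1}$ changes sign exactly when $1-t/2$ crosses an odd multiple of $2^{-k}$. There are $2^{k-2}$ such multiples in $(0,\frac12)$. Choose one admissible $t$ in each of the resulting intervals, and take $C$ large enough for all of them. Along the graph, $p$ is strictly monotone in $t$, and $\kappa$ is strictly increasing in $p$. The two cases therefore alternate as $\kappa$ increases. ∎

## 6 Conclusion

Nodes can account for an exponentially small fraction of the changes in a zero-sum Oracle Game, even when the payoffs take three values. The worst-case number of changes is governed instead by vertex counts of polytopes, and Theorem 2 gives its order when either player has a fixed number of strategies. These changes matter to both sides of the sale. They can deprive the oracle of nearly all the worth of its information, and in strategically zero-sum games they can repeatedly reverse the buyer's gain from having access to it.

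For square games we have determined the growth only up to the base of the exponential. The base lies between 2 and 2.6 for the number of transitions, and between $2^{1/3}$ and 2.6 for the ratio of worth to revenue. We do not know whether the two bases are equal.
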